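\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Horizon of Ensemble Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ensemble Langevin Monte Carlo (EnLMC), introduced by Ding and Li, replaces the gradient in Langevin Monte Carlo by weighted finite differences between nearby particles. It is regarded as unstable because its iterates can have infinite variance. This leaves open where the particles actually go. We show that, with $N$ particles, stepsize $h$ and differencing radius $\eta$, the answer is governed by the length $R=(4h\log(N\eta^d))^{1/2}$. As $h\to0$, the algorithm converges to a nonlinear diffusion in which the force on a particle is the true force multiplied by the mass within distance $R$ of it.

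Consequently, EnLMC recovers the Langevin diffusion if and only if $R\to\infty$, and its constrained version with cutoff $R_2$ has a sharp threshold at $R=R_2$. For finite $R$ and a strongly log-concave target $e^{-f}$, the limit of EnLMC has steady states with tails $1/(2Rf)$ in dimension one, and none in higher dimensions. From dimension three on, its law on infinite paths is equivalent to Wiener measure. For a fixed stepsize and a Gaussian target, we also find the exact exponent of convergence in $N$.
\end{abstract}

\maketitle

\section{Introduction}
Many problems in Bayesian inference and data assimilation end with the task of drawing samples from a density
\[
p(x)\propto e^{-f(x)}\,,\quad x\in\RR^d\,.
\]
We always assume that $f\in C^2$, that $\|\nabla^2f\|\le L$, and that $f\ge f(0)=0$. We call $f$ $\mu$-convex if also $\nabla^2f\succeq\mu I_d$ with $\mu>0$, and then write $\kappa=L/\mu$.

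Langevin Monte Carlo (LMC) is the Euler scheme for the diffusion
\begin{equation}\label{eq:langevin}
\rd Y_t=-\nabla f(Y_t)\rd t+\sqrt2\rd W_t\,,
\end{equation}
whose equilibrium is $p$. It converges quickly for $\mu$-convex $f$~\cite{Dal}, at the price of one gradient per sample and per step. Ensemble methods try to avoid this price by letting particles share their function values. Examples include the ensemble Kalman sampler~\cite{GHLS}, consensus-based sampling~\cite{BBPNS,GHV}, ensemble-based gradient inference~\cite{STW} and multiscale samplers~\cite{DV}. Mean-field limits for the first two were proved in~\cite{DL2,GHV}.

Ding and Li~\cite{DL} proposed a particularly direct method, Ensemble LMC (EnLMC). It runs $N$ chains with stepsize $h$, and each particle estimates its gradient from the particles within distance $\eta$. Importance weights make the estimate unbiased up to $\mathcal O(\eta)$. Ding and Li showed that the iterates have infinite variance already for a one-dimensional Gaussian target. They therefore introduced a constrained version (CEnLMC), which discards particles arriving from farther than $R_2$ and sometimes calls the true gradient. Their error bound for it is small when $N\eta^d\gg\exp(R_2(R_1+R_2)/h)$, where $R_1$ is another cutoff. To our knowledge these remain the best results on the two algorithms. Later work attributes the instability to excessively large forces on isolated particles~\cite[Section 5.4]{BBPNS}.

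Infinite variance, however, says little about the bulk of the particles. So does unbiasedness, when the weights have such heavy tails. We therefore ask: \emph{what distribution does EnLMC actually sample?} The answer depends on the length $R=(4h\log(N\eta^d))^{1/2}$, which we call the \emph{horizon}.
\begin{itemize}
\item When the horizon tends to infinity, EnLMC is consistent in spite of its variance. Convergence is very slow, because $R$ grows slowly with $N$. For a Gaussian target and fixed $h$, a particle leaves its LMC trajectory with probability $N^{-\beta+o(1)}$, for an explicit $\beta\approx\mu h$.
\item When $h\to0$ and the horizon stays finite, EnLMC converges to the solution of
\begin{equation}\label{eq:pde}
\partial_t\rho=\Delta\rho+\nabla\cdot\Big(\rho\,\nabla f\int_{|y-x|\le R}\rho(t,y)\rd y\Big)\,.
\end{equation}
The typical force is thus too \emph{small}. A Gaussian target produces Cauchy tails in dimension one, and no equilibrium in higher dimensions.
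\item The same limit theorem covers CEnLMC, which is consistent exactly when $N\eta^d\ge\exp((R_2^2-o(1))/(4h))$. This exponent is less than a quarter of the one in~\cite{DL}, and it cannot be lowered.
\end{itemize}

Our limit theorems hold on bounded time intervals, whereas the bound of~\cite{DL} for CEnLMC is non-asymptotic and, for $\mu$-convex $f$, uniform in time. Our long-time results concern equation~\eqref{eq:pde}, so in them $t\to\infty$ is taken last.

Several ideas are borrowed. The horizon is an instance of the cutoff for importance sampling found by Chatterjee and Diaconis~\cite{CD}, applied here to each starting distance separately. A similar truncation underlies the random energy model~\cite{BBM,Der}. The compactness argument follows Sznitman~\cite{Szn}, and the uniqueness argument follows Lacker~\cite{Lac}. A drift that is quadratic in the density also appears in the Fokker--Planck equation for bosons~\cite{KQ}, where it is accompanied by a linear confining drift. To study~\eqref{eq:pde} we use Moser's logarithmic test function~\cite{Mos}, an entropy symmetrization for even kernels as in~\cite{CCS}, and the small-mass entropy estimate familiar from chemotaxis~\cite{JL}.

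Section~\ref{sec:ingredients} recalls the algorithms and explains the horizon. Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} evaluates them on two examples. Proofs are collected in Section~\ref{sec:proofs} and Appendix~\ref{sec:unique}.

\section{Two ingredients}\label{sec:ingredients}
We write $B(x,r)$ for the closed ball, with $B(x,\infty)=\RR^d$, and $V$ for the volume of $B(0,\eta)$.

\subsection{The algorithms}
The particles $x^0_1,\dots,x^0_N$ are drawn i.i.d.\ from a law $q^0$ with finite second moment. With i.i.d.\ $\xi^m_i\sim\mathcal N(0,I_d)$, they move by
\[
w^{m+1}_i=x^m_i-hF^m_i\,,\qquad x^{m+1}_i=w^{m+1}_i+\sqrt{2h}\,\xi^m_i\,.
\]
For $m\ge1$, let $p^m_j$ be the density of $\mathcal N(w^m_j,2hI_d)$. The contribution of particle $j$ to the force on particle $i$ is
\[
F^m_{ij}=\frac dV\,\frac{f(x^m_j)-f(x^m_i)}{|x^m_j-x^m_i|^2}\,\frac{\one_{|x^m_j-x^m_i|\le\eta}}{p^m_j(x^m_j)}\,(x^m_j-x^m_i)\,.
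\]
Put $S^m_i=\{j\ne i:|w^m_j-w^m_i|\le R_2\}$ and $N^m_i=\#S^m_i$. Then
\begin{equation}\label{eq:force}
F^m_i=\begin{cases}
\nabla f(x^m_i)\,,&\sqrt{2h}|\xi^{m-1}_i|>R_1\text{ or }f(x^m_i)>M_f\text{ or }N^m_i<N^*\,,\\[2pt]
\frac1{N^m_i}\sum_{j\in S^m_i}F^m_{ij}\,,&\text{otherwise}\,.
\end{cases}
\end{equation}
EnLMC is the case $R_1=R_2=M_f=\infty$, $N^*=1$. CEnLMC is the case $R_1,R_2,M_f\in(0,\infty)$, $N^*\ge1$. For CEnLMC we assume $\nabla f\ne0$ on $\{f=M_f\}$, which is automatic for $\mu$-convex $f$. No weights exist at $m=0$, and we set $F^0_i=\nabla f(x^0_i)$. Theorem~\ref{thm:limit} and its proof also apply with $F^0_i=0$.

\subsection{The horizon of the gradient approximation}
The particles are exchangeable, so we follow the first one. Let $\mathcal G^m$ be generated by the initial data, all $\xi^k_j$ with $k\le m-2$, and $\xi^{m-1}_1$. It determines $x^m_1$, every $w^m_j$, and the branch of~\eqref{eq:force} that particle $1$ takes. Set
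\[
D_j=|w^m_j-x^m_1|\,,\qquad G=dL(|x^m_1|+\eta)\,.
\]

\begin{lemma}\label{lem:one}
Given $\mathcal G^m$, the vectors $F^m_{1j}$, $j\ge2$, are independent, and
\begin{align}
&\big|\EE(F^m_{1j}|\mathcal G^m)-\nabla f(x^m_1)\big|\le dL\eta\,,\qquad\EE(|F^m_{1j}|\,|\mathcal G^m)\le G\,,\label{eq:mean}\\
&\EE(|F^m_{1j}|^2|\mathcal G^m)\le G^2V^{-1}(4\pi h)^{d/2}e^{(D_j+\eta)^2/4h}\,,\label{eq:var}\\
&\PP(F^m_{1j}\ne0|\mathcal G^m)\le V(4\pi h)^{-d/2}e^{-(D_j-\eta)_+^2/4h}\,.\label{eq:hit}
\end{align}
If $f$ is quadratic, the conditional mean equals $\nabla f(x^m_1)$.
\end{lemma}
\begin{proof}
Write $x=x^m_1$. The points $x^m_j$, $j\ge2$, are conditionally independent with densities $p^m_j$. The conditional mean is therefore
\[
\frac dV\int_{|y|\le\eta}\frac{f(x+y)-f(x)}{|y|^2}\,y\rd y\,.
\]
The linear part of $f$ contributes $\nabla f(x)$. The Taylor remainder is at most $L|y|^2$, and is even in $y$ when $f$ is quadratic. The other bounds follow from $|F^m_{1j}|\le G\one_{|x^m_j-x|\le\eta}/(Vp^m_j(x^m_j))$ and the extreme values of $p^m_j$ on $B(x,\eta)$.
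\end{proof}

The lemma explains the horizon. Of $N$ particles that start a step at distance $D$ from $x^m_1$, roughly $N\eta^de^{-D^2/4h}$ land in $B(x^m_1,\eta)$. For $D<R$ many land, and their sum is close to its mean. For $D>R$ typically none lands, but these particles are still counted in $N^m_1$. Their share of the force is lost.

\section{Limits and properties}\label{sec:results}

\subsection{Fixed stepsize, a slow rate}
We first compare EnLMC with the LMC chains driven by the same noise:
\[
z^0_i=x^0_i\,,\qquad z^{m+1}_i=z^m_i-h\nabla f(z^m_i)+\sqrt{2h}\,\xi^m_i\,.
\]

\begin{theorem}\label{thm:fixed}
Let $f(x)=\frac12\langle Ax,x\rangle$, where $A$ is symmetric with smallest eigenvalue $\mu>0$. Fix $0<h<1/L$ and $\eta>0$, and let $q^0$ be the invariant law of LMC. For every $M\ge2$ and $\epsilon>0$, EnLMC satisfies, as $N\to\infty$,
\[
\PP\Big(\max_{m\le M}|x^m_1-z^m_1|>\epsilon\Big)=N^{-\beta+o(1)}\,,\qquad\beta=\frac{1-(1-\mu h)^2}{1+(1-\mu h)^2}\,.
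\]
\end{theorem}

The proof is in Section~\ref{sec:pf_fixed}. Since $\beta\approx\mu h$, halving the stepsize at a given accuracy requires roughly squaring the number of particles. This suggests sending $h\to0$ with $h\log N$ fixed.

\subsection{Small stepsize, a nonlinear limit}
Fix $d,f,q^0,R_1,R_2,M_f$, and consider a sequence of parameters with
\begin{equation}\label{eq:regime}
h\to0\,,\qquad\eta\to0\,,\qquad N\to\infty\,,\qquad N^*/N\to0\,.
\end{equation}
Realize $\sqrt h\,\xi^m_i$ as the increments of independent Brownian motions $W_i$, and interpolate:
\[
X_i(t)=x^0_i-\int_0^tF_i^{\lfloor s/h\rfloor}\rd s+\sqrt2\,W_i(t)\,,\qquad\Pi^N=\frac1N\sum_{i=1}^N\delta_{X_i}\,.
\]
Thus $X_i(mh)=x^m_i$. For $R\in[0,\infty]$ and a probability measure $\nu$, define
\[
a(x,\nu)=\frac{\nu(B(x,R\wedge R_2))}{\nu(B(x,R_2))}\quad\text{if }f(x)\le M_f\,,\qquad a(x,\nu)=1\quad\text{otherwise}\,,
\]
with $0/0=1$.

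\begin{theorem}\label{thm:limit}
For each $R\in[0,\infty]$, the equation
\begin{equation}\label{eq:mv}
\rd X_t=-a(X_t,\rho_t)\nabla f(X_t)\rd t+\sqrt2\rd W_t\,,\qquad\rho_t=\mathrm{Law}(X_t)\,,\quad\rho_0=q^0\,,
\end{equation}
has a weak solution, and its law $\mathbf P$ is unique. Assume~\eqref{eq:regime} and
\[
4h\log_+(N\eta^d)\to R^2\,.
\]
Then, for both EnLMC and CEnLMC and for every $T<\infty$, $\Pi^N$ converges to $\mathbf P$ in probability, in the weak topology of measures on $C([0,T];\RR^d)$.
\end{theorem}

The proof, in Section~\ref{sec:pf_limit}, uses no convexity. Call an algorithm \emph{consistent} along a sequence of parameters if $\Pi^N$ converges in this sense to the law of~\eqref{eq:langevin}.

\begin{corollary}\label{cor:sharp}
Under~\eqref{eq:regime}, EnLMC is consistent if and only if $h\log(N\eta^d)\to\infty$. CEnLMC is consistent if and only if $\liminf4h\log(N\eta^d)\ge R_2^2$.
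\end{corollary}
\begin{proof}
Pass to any subsequence along which the horizon converges in $[0,\infty]$. If $R\ge R_2$, then $a\equiv1$. Suppose $R<R_2$. By Girsanov's theorem $\rho_t$ has a positive density for $t>0$. Hence $a(\cdot,\rho_t)<1$ on the nonempty open set $\{f<M_f,\ \nabla f\ne0\}$. The drift differs from $-\nabla f$ there, so the laws differ.
\end{proof}

\begin{remark}
The limit depends on neither $R_1$ nor $N^*$. In particular one may take $N^*=1$, whereas the bound in~\cite[Theorem 3.2]{DL} needs $N^*$ itself to be exponentially large in $1/h$.
\end{remark}

\subsection{Properties of the limit of EnLMC}\label{sec:properties}
In this subsection $f$ is $\mu$-convex, $0<R<\infty$, and $a(x,\nu)=\nu(B(x,R))$, so that $\rho_t$ solves~\eqref{eq:pde}. A particle that leaves the crowd then feels a weaker force. We ask whether the ensemble stays together forever, and how large $R$ must be to keep it together for a useful time.

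\subsubsection{Long-time behavior}
A \emph{steady state} is a probability measure $\rho$, with no moment condition, for which the equation in~\eqref{eq:mv} has a solution with $\rho_t\equiv\rho$.

\begin{theorem}\label{thm:long}
\begin{enumerate}
\item Let $d=1$. The family $(\rho_t)_{t\ge0}$ is tight, and a steady state exists. Every steady state has a density of the form
\[
\rho(x)=\frac1{\rho(0)^{-1}+2R\,\theta(x)f(x)}\,,\qquad|\log\theta|\le4LR^2\,,\quad\lim_{|x|\to\infty}\theta(x)=1\,.
\]
\item Let $d\ge2$. There is no steady state. For every $r$, as $T\to\infty$,
\[
\frac1T\int_0^T\rho_t(B(0,r))\rd t=\mathcal O\Big(\frac1{\log T}\Big)\,.
\]
\item Let $d\ge3$. On $C([0,\infty);\RR^d)$, the law $\mathbf P$ and the law $\mathbf W$ of $X_0+\sqrt2W$ are mutually absolutely continuous. Moreover,
\[
\|\rho_t-\mathcal N(0,2tI_d)\|_{\mathrm{TV}}\to0\quad\text{as }t\to\infty\,.
\]
\end{enumerate}
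\end{theorem}

The proof is in Section~\ref{sec:pf_long}. For $d\ge3$ the ensemble forgets the target completely, however large $R$ is. For $d=1$ we do not know whether the steady state is unique or attracts every solution.

\subsubsection{The required number of particles}
\begin{theorem}\label{thm:cost}
\begin{enumerate}
\item If $d\ge2$ and $LR^2<d$, then for every $q^0$ and $t\ge0$,
\[
\EE|X_t-\EE X_t|^2\ge2(d-LR^2)\,t\,.
\]
\item Let $q^0=p$, and let $Y$ solve~\eqref{eq:langevin} with the same initial point and noise, so that $Y_t\sim p$. If $\epsilon_t:=(1+\mu t)e^{d-\mu R^2/32}<\frac12$, then
\[
\PP(|X_t-Y_t|>\kappa R\epsilon_t)\le\epsilon_t\,.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf_cost}. Below $R^2=d/L$ the ensemble spreads at a diffusive rate. Above $R^2=64d/\mu$ it stays near $p$ for a time exponential in $\mu R^2$. When $\mu$ and $L$ are of order one, the transition therefore occurs at $\log(N\eta^d)\asymp d/h$.

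\section{Two examples}\label{sec:examples}
Both examples come from~\cite{DL}. The numbers below are evaluations of our asymptotic formulas, not simulations.

\textbf{Example 1.} Let $d=1$ and $f(x)=x^2/2$, the case in which the variance was shown to be infinite. By Theorem~\ref{thm:fixed}, EnLMC nevertheless converges to LMC in probability as $N\to\infty$. With a finite horizon, the steady states of the limit are $1/(c+R\theta(x)x^2)$. Up to the factor $\theta$, this is a Cauchy density.

\textbf{Example 2.} Let $d=2$, $f(x)=x_1^2/2+x_2^2/8$, $h=\eta=0.1$ and $N=10^4$. Then $\beta\approx0.025$ and $R^2\approx1.84<d/L$, so EnLMC falls in the spreading regime of Theorem~\ref{thm:cost}. CEnLMC was run successfully in~\cite{DL} with these values and $R_1\approx0.67$, $R_2=1.5$. The earlier analysis asks for at least $\eta^{-d}e^{R_2(R_1+R_2)/h}\approx10^{16}$ particles. Our threshold is $\eta^{-d}e^{R_2^2/4h}\approx3\times10^4$, the order of magnitude actually used.

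\section{Proof of the main results}\label{sec:proofs}
Constants $c,C>0$ may change from line to line. We use the following standard facts~\cite[Corollary 3.5.16 and Section 5.3]{KS}. If $b$ is Borel and $|b_t(x)|\le L|x|$, then $\rd X_t=b_t(X_t)\rd t+\sqrt2\rd W_t$ has a weak solution from every starting point. It is unique in law, hence Markov, and its law on bounded intervals is equivalent to the driftless one. For two such drifts and a common initial law with finite second moment,
\begin{equation}\label{eq:girsanov}
\KL\big(\mathbf P^b_{[0,t]}\big|\mathbf P^{b'}_{[0,t]}\big)=\frac14\EE^b\int_0^t|b_s-b'_s|^2(X_s)\rd s\,.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:pf_fixed}
We have $z^m_i\sim\mathcal N(0,\Sigma)$ with $\Sigma=2h(I_d-(I_d-hA)^2)^{-1}$. The vector $\bar w^m_i=(I_d-hA)z^{m-1}_i$ has the nondegenerate law $\mathcal N(0,\Sigma-2hI_d)$. Let $e$ be a unit vector with $Ae=\mu e$. The two covariances attain their largest eigenvalues $\sigma_1^2$ and $\sigma_2^2$ at $e$, and
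\[
\sigma_1^2+\sigma_2^2=2h/\beta\,.
\]
With $E^m=F^m_1-Ax^m_1$,
\begin{equation}\label{eq:recursion}
x^{m+1}_1-z^{m+1}_1=(I_d-hA)(x^m_1-z^m_1)-hE^m\,.
\end{equation}

\emph{Upper bound.} We prove by induction that $\PP(|x^m_1-z^m_1|>\epsilon)=\mathcal O(N^{-\gamma})$ for all $\epsilon>0$ and $0<\gamma<\beta$. This holds for $m\le1$, where $x^m=z^m$.

Let $\lambda_j=N^{-1}e^{(D_j+\eta)^2/4h}$. By Lemma~\ref{lem:one}, $E^m$ is an average of conditionally independent centered terms. Apply Chebyshev's inequality and~\eqref{eq:var} to the terms with $\lambda_j\le1$. Apply Markov's inequality and~\eqref{eq:mean} to the others. This gives
\[
\PP(|E^m|>\epsilon|\mathcal G^m)\le\frac{C(1+|x^m_1|)^2}{N-1}\sum_{j\ge2}(1\wedge\lambda_j)\,,
\]
and so
\[
\PP(|E^m|>\epsilon)\le\PP(|x^m_1|>\log N)+C(\log N)^2\,\EE(1\wedge\lambda_2)\,.
\]
The first term is $\mathcal O(N^{-\gamma})$ by the induction hypothesis and the Gaussian tail of $z^m_1$. For the second, put $Z=z^m_1-\bar w^m_2$ and note that $w^m_2-\bar w^m_2=x^m_2-z^m_2$. Since $1\wedge\lambda\le\lambda^\gamma$,
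\[
\EE(1\wedge\lambda_2)\le2\PP(|x^m_1-z^m_1|>1)+N^{-\gamma}\,\EE e^{\gamma(|Z|+2+\eta)^2/4h}\,.
\]
The last expectation is finite, because $Z$ is Gaussian with largest variance $2h/\beta$. As $\gamma<\beta$ is arbitrary, the logarithms can be absorbed, and~\eqref{eq:recursion} closes the induction.

\emph{Lower bound.} It suffices to treat $x^2_1-z^2_1=-hE^1$. Fix $\delta>0$. Given $x^1_1$ alone, the vectors $U_j=F^1_{1j}$ are i.i.d.\ with mean norm at most $G$. The events
\[
\Big\{|U_j|>N^{1+\delta},\ \sum_{k\ne1,j}|U_k|\le\tfrac12N^{1+\delta}\Big\}\,,\qquad j\ge2\,,
\]
are disjoint. Suppose $|x^1_1|\le\log N$ and $N$ is large. Then each event implies $h|E^1|>\epsilon$, and its second condition has conditional probability at least $1/2$. Therefore
\begin{equation}\label{eq:jump}
\PP(h|E^1|>\epsilon)\ge\tfrac12(N-1)\,\PP\big(|U_2|>N^{1+\delta},\ |x^1_1|\le\log N\big)\,.
\end{equation}
Let $D^2=4h(1+2\delta)\log N$. The event
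\[
x^1_1\in B\Big(\tfrac{\sigma_1^2}{\sigma_1^2+\sigma_2^2}De,1\Big)\,,\qquad w^1_2\in B\Big(-\tfrac{\sigma_2^2}{\sigma_1^2+\sigma_2^2}De,1\Big)
\]
has probability $\exp(-\beta D^2/4h+\mathcal O(D))=N^{-\beta(1+2\delta)+o(1)}$. On it, $p^1_2=N^{-1-2\delta+o(1)}$ throughout $B(x^1_1,\eta)$. Thus, with conditional probability $N^{-1-2\delta+o(1)}$, the difference $y=x^1_2-x^1_1$ satisfies $|y|\le\eta$ and $\langle y,e\rangle\ge\eta/2$. In that case $f(x^1_2)-f(x^1_1)\ge cD-C\ge1$, and $|U_2|>N^{1+\delta}$. The right side of~\eqref{eq:jump} is therefore at least $N^{-\beta(1+2\delta)-2\delta+o(1)}$. Let $\delta\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:pf_limit}
Uniqueness is proved in Appendix~\ref{sec:unique}. We show here that the laws of $\Pi^N$ are tight and that every limit point almost surely solves~\eqref{eq:mv}. This also gives existence, since every $R$ arises from some sequence of parameters.

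Write $m=\lfloor t/h\rfloor$. By~\eqref{eq:mean}, $\EE|F^m_1|\le dL(\EE|x^m_1|+\eta)$. Gr\"onwall's inequality then gives, for $h\le t\le T$,
\begin{equation}\label{eq:moments}
\EE\sup_{s\le T}|X_1(s)|+\EE|F^m_1|\le C\,,\qquad\EE|X_1(t)-x^m_1|+\EE|X_1(t)-w^m_1|\le C\sqrt h\,.
\end{equation}
We use an auxiliary parameter $\delta>0$. A family of events $\Omega_t$ is \emph{negligible} if
\[
\lim_{\delta\to0}\limsup_{h\to0}\int_h^T\PP(\Omega_t)\rd t=0\,.
\]
``The iterated limit'' always refers to this order. The first lemma shows that the particles rarely sit at a discontinuity of the force, and that the fraction $u=N^m_1/(N-1)$ is rarely small.

\begin{lemma}\label{lem:negligible}
For every finite $r\ge0$, the events
\[
\big\{\big||X_1(t)-X_2(t)|-r\big|\le2\delta\big\}\qquad\text{and}\qquad\{|f(X_1(t))-M_f|\le2\delta\}
\]
are negligible. Moreover, $\lim_{\epsilon\to0}\limsup_{h\to0}\sup_{h\le t\le T}\PP(u\le\epsilon)=0$.
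\end{lemma}
\begin{proof}
Let $Z=(X_1,X_2)$, and let $\Phi\in C^2(\RR^{2d})$ have nonzero gradient on $\{\Phi=0\}$. Let $\tau$ be the first time that $|Z|\ge K$, so that $\PP(\tau\le T)\le C/K$. Choose $\Psi\in C^2(\RR)$ with $\Psi''\ge\one_{[-\delta,\delta]}$ and $|\Psi'|\le2\delta$. It\^o's formula for $\Psi(\Phi(Z))$ and~\eqref{eq:moments} give
\[
\EE\int_0^{T\wedge\tau}|\nabla\Phi(Z_t)|^2\one_{|\Phi(Z_t)|\le\delta}\rd t\le C_K\delta\,.
\]
For small $\delta$, $|\nabla\Phi|\ge c_K>0$ on $B(0,K)\cap\{|\Phi|\le\delta\}$. Letting $K\to\infty$ last, we see that $\{|\Phi(Z_t)|\le C\delta\}$ is negligible for every $C$. Now take $\Phi(x,y)$ to be $|x-y|^2-r^2$ if $r>0$, the first coordinate of $x-y$ if $r=0$, and $f(x)-M_f$ if $M_f<\infty$.

For the last claim, cover $B(0,K)$ by $C_K$ cells of diameter at most $R_2$. A cell that contains some $w^m_i$ with $N^m_i\le\epsilon N$ contains at most $\epsilon N+1$ of the points $w^m_j$. By exchangeability, $\PP(u\le\epsilon)\le C/K+C_K(\epsilon+1/N)$.
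\end{proof}

Next we identify the force. Put $\hat a^m=1$ if particle $1$ uses the true gradient at step $m$. Otherwise put
\[
\hat a^m=\#\{j\in S^m_1:D_j\le R\}/N^m_1\,.
\]

\begin{lemma}\label{lem:force}
$\int_0^T|F^m_1-\hat a^m\nabla f(x^m_1)|\rd t\to0$ in probability.
\end{lemma}
\begin{proof}
Set $R_\pm=R\pm\delta$ if $R<\infty$, and $R_-=1/\delta$, $R_+=\infty$ if $R=\infty$.

Suppose $R<\infty$. By~\eqref{eq:hit}, the probability that $F^m_{1j}\ne0$ for some $m\le T/h$ and some $j$ with $D_j>R_+$ is at most
\[
Ch^{-1-d/2}N\eta^de^{-(R_+-\eta)^2/4h}\to0\,.
\]
We may therefore replace $F^m_1$ by the force $\tilde F^m$ in which these terms are set to zero. If $R=\infty$, there are no such terms.

Let $v$ be the fraction of indices $j\ge2$ with $R_-<D_j\le R_+$. Then $\int_h^T\EE v\rd t$ vanishes in the iterated limit. This follows from Lemma~\ref{lem:negligible} and~\eqref{eq:moments} if $R<\infty$, and from~\eqref{eq:moments} alone if $R=\infty$. Define
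\[
\varepsilon_h^2=\frac{(4\pi h)^{d/2}}{(N-1)V}\,e^{(R_-+\eta)^2/4h}\,,
\]
or $\varepsilon_h=0$ if $R_-<0$. For fixed $\delta$, $\varepsilon_h\to0$.

For the terms with $D_j\le R_-$, we use their conditional means, independence and~\eqref{eq:var}. For those with $R_-<D_j\le R_+$, we use the first moment bound in~\eqref{eq:mean}. That bound also controls the whole error by $2G$. On the second branch of~\eqref{eq:force} we obtain
\[
\EE\big(|\tilde F^m-\hat a^m\nabla f(x^m_1)|\,\big|\mathcal G^m\big)\le dL\eta+G\min\Big\{2,\ \frac{\varepsilon_h}{\sqrt u}+\frac{2v}u\Big\}\,.
\]
On the first branch the error is zero. Multiply by the $\mathcal G^m$-measurable indicator of $\{|x^m_1|\le K\}$, on which $G$ is bounded. By the last claim of Lemma~\ref{lem:negligible}, the expected time integral vanishes in the iterated limit. Finally, $\PP(\sup_{t\le T}|X_1(t)|>K)\le C/K$.
\end{proof}

By Lemma~\ref{lem:force}, the path $X_1-x^0_1-\sqrt2W_1$ is uniformly close, in probability, to a path with Lipschitz constant $L\sup_{t\le T}|X_1(t)|$. The laws of $X_1$ are therefore tight, and so are those of $\Pi^N$~\cite[Proposition I.2.2]{Szn}.

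To pass to the limit we smooth $a$. Let $k_r(s)=1\wedge(1-(s-r)/\delta)_+$, with $k_\infty\equiv1$, and set
\[
a_\delta(x,\nu)=1-k_{M_f}(f(x))\Big(1-\frac{\int k_{R\wedge R_2}(|x-y|)\,\nu(\mathrm dy)}{\delta\vee\int k_{R_2}(|x-y|)\,\nu(\mathrm dy)}\Big)\in[0,1]\,.
\]
This function is jointly continuous. For every $\nu$, it converges to $a(x,\nu)$ on the support of $\nu$ as $\delta\to0$.

By Lemma~\ref{lem:negligible}, \eqref{eq:moments} and $N^*/N\to0$, the following hold outside a negligible event. The indicator that particle $1$ takes the second branch equals $k_{M_f}(f(X_1(t)))$, and
\[
\one_{2\in S^m_1}=k_{R_2}(|X_1(t)-X_2(t)|)\,,\qquad\one_{2\in S^m_1,\,D_2\le R}=k_{R\wedge R_2}(|X_1(t)-X_2(t)|)\,.
\]
By exchangeability, the index $2$ can be replaced by any $j\ge2$ and averaged. Hence the numerator and denominator of $\hat a^m$, divided by $N-1$, approach those of $a_\delta(X_1(t),\Pi^N_t)$ in $L^1(\mathrm dt\otimes\PP)$. The denominator $u$ is bounded below in probability. It follows that, in the iterated limit,
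\begin{equation}\label{eq:smooth}
\int_0^T\EE\big|\hat a^m-a_\delta(X_1(t),\Pi^N_t)\big|\rd t\to0\,.
\end{equation}

Fix $\varphi\in C^\infty_c(\RR^d)$, times $s<t$, and a bounded continuous functional $\Xi$ of the path up to time $s$. Define
\[
\Gamma_\delta(\Pi)=\int\Xi(\omega)\Big[\varphi(\omega_t)-\varphi(\omega_s)-\int_s^t\big(\Delta\varphi-a_\delta(\cdot,\Pi_r)\nabla f\cdot\nabla\varphi\big)(\omega_r)\rd r\Big]\Pi(\mathrm d\omega)\,.
\]
This is continuous in $\Pi$, and the bracket is bounded uniformly in $\delta$. By It\^o's formula, the bracket at $\omega=X_i$ and $\Pi=\Pi^N$ equals $M_i+e_i$, where $M_i=\sqrt2\int_s^t\nabla\varphi(X_i)\cdot\mathrm dW_i$ and
\[
e_i=\int_s^t\big(a_\delta(X_i(r),\Pi^N_r)\nabla f(X_i(r))-F_i^{\lfloor r/h\rfloor}\big)\cdot\nabla\varphi(X_i(r))\rd r\,.
\]
The variables $\Xi(X_i)M_i$ are orthogonal and bounded in $L^2$, so their average tends to zero. By Lemma~\ref{lem:force}, \eqref{eq:moments} and~\eqref{eq:smooth}, $e_1\to0$ in probability in the iterated limit. Although the force may have infinite variance, $e_1$ is bounded in $L^2$, because $M_1+e_1$ is bounded. Hence $\EE|e_1|\to0$, and $\EE|\Gamma_\delta(\Pi^N)|\to0$ in the iterated limit.

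Let $\Pi$ be a limit in law of a subsequence of $\Pi^N$. Then $\EE|\Gamma_\delta(\Pi)|\to0$ as $\delta\to0$. By dominated convergence, the same functional with $a$ in place of $a_\delta$ vanishes almost surely. Also $\Pi_0=q^0$ by the law of large numbers. Taking a countable determining family of $(\varphi,s,t,\Xi)$, we conclude that $\Pi$ almost surely solves the martingale problem of~\eqref{eq:mv}. By uniqueness, $\Pi=\mathbf P$.\qed

\subsection{Proof of Theorem~\ref{thm:long}}\label{sec:pf_long}
Write $a_t(x)=\rho_t(B(x,R))$ and $b_t=-a_t\nabla f$. Tile $\RR^d$ by cubes $Q$ of diameter $R$, with centers $z_Q$, so that $a_t\ge\rho_t(Q)$ on $Q$. The main observation is that, on average in time, the drift is square integrable with respect to Lebesgue measure.

\begin{lemma}\label{lem:L2}
Suppose $\rho_0$ has finite second moment, or $\rho_t\equiv\rho$ is a steady state. For $\ell\ge0$, let $v_t(x)=L(|x|+\ell)\rho_t(B(x,R+\ell))$, which bounds $|b_t|$ on $B(x,\ell)$. Then, for all $T\ge1$,
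\[
\int_0^T\EE\big[a_t(X_t)(1+|X_t|^2)\big]\rd t\le CT\,,\qquad\int_0^T\!\!\int_{\RR^d}v_t^2\rd x\rd t\le C_\ell T\,.
\]
\end{lemma}
\begin{proof}
The function $\psi_n=n(1-e^{-|x|^2/n})$ satisfies $0\le\psi_n\le|x|^2$ and $\Delta\psi_n\le2d$. Since $x\cdot\nabla f\ge\mu|x|^2$, It\^o's formula gives
\[
2\mu\int_0^T\EE\big[a_t(X_t)|X_t|^2e^{-|X_t|^2/n}\big]\rd t\le2dT+\EE\psi_n(X_0)-\EE\psi_n(X_T)\,.
\]
The last difference is at most $\EE|X_0|^2$ in the first case, and is zero in the second. Letting $n\to\infty$ proves the first bound.

The ball $B(x,R+\ell)$ meets a bounded number of cubes, all with $|z_Q-x|\le2R+\ell$. Therefore
\[
\int v_t^2\rd x\le C_\ell\sum_Q\rho_t(Q)^2(1+|z_Q|^2)\le C_\ell\,\EE\big[a_t(X_t)(1+|X_t|^2)\big]\,.\qedhere
\]
\end{proof}

\subsubsection{Dimension one}
\emph{Shape.} A steady state satisfies $\rho'+af'\rho=j$ in distributions, for a constant $j$. By Lemma~\ref{lem:L2}, $af'\rho$ is a finite measure. So $\rho$ is a function of the form $jx+\mathcal O(1)$, and $\rho\ge0$ forces $j=0$. Thus $a$ is continuous and
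\begin{equation}\label{eq:steady}
\rho(x)=\rho(0)\exp\Big(-\int_0^xaf'\Big)\,.
\end{equation}
In particular $\rho$ decreases away from $0$ on each half-line, so $|y|\rho(y)\le1$. This gives $|x|a(x)\le4R$ for $|x|\ge2R$, and the same bound is trivial for $|x|\le2R$. Hence
\[
|(\log\rho)'|\le4LR\,,\qquad\Big|\log\frac a{2R\rho}\Big|\le4LR^2\,.
\]
Integrating $(1/\rho)'=(a/\rho)f'$ gives the stated form, where $\theta(x)$ is the average of $a/(2R\rho)$ between $0$ and $x$ with weight $|f'|$. It follows that $\rho$ and $a$ are $\mathcal O(x^{-2})$. So at infinity $(\log\rho)'\to0$, $a/(2R\rho)\to1$, and $\theta\to1$.

\emph{Existence.} Let $n\ge R$. Map each continuous probability density on $[-n,n]$ to the density on $[-n,n]$ proportional to $\exp(-\int_0^xaf')$. This map is continuous, and has relatively compact range by the Arzel\`a--Ascoli theorem. By Schauder's theorem it has a fixed point $\rho_n$.

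As above, $|(\log\rho_n)'|\le4LR$. For $|x|\le n$, at least half of $B(x,R)$ lies in $[-n,n]$, so $Re^{-4LR^2}\rho_n\le a\le1$ there. Integrating $(1/\rho_n)'$ gives $\rho_n\le C/(1+x^2)$, uniformly in $n$. A subsequence converges locally uniformly and in $L^1$ to a probability density satisfying~\eqref{eq:steady}. This density is invariant for the diffusion with the bounded drift $(\log\rho)'=-af'$, so it is a steady state.

\emph{Tightness.} For $r\ge1$, let $\phi_r=x^2/(r^2+x^2)$, $\zeta_r=x\phi_r'$, and $\Theta_r(t)=\EE\phi_r(X_t)$. Direct computation gives
\[
\phi_r''\le2/r^2\,,\qquad0\le\phi_r-\phi_{2r}\le\tfrac32\zeta_r\,,\qquad\zeta_r\le2r^2/(r^2+x^2)\,.
\]
We have $\EE[\zeta_r/a_t]\le\sum_Q\sup_Q\zeta_r\le Cr$. By the Cauchy--Schwarz inequality,
\[
\Theta_r'\le\frac2{r^2}-\mu\,\EE[a_t\zeta_r]\le\frac2{r^2}-\frac cr(\Theta_r-\Theta_{2r})^2\,.
\]
Therefore $\sup_{[0,T]}\Theta_r\le\max\{\Theta_r(0),\ \sup_{[0,T]}\Theta_{2r}+Cr^{-1/2}\}$. Iterate along $2^kr$, using $\Theta_{2^kr}(0)\le\Theta_r(0)$ and $\sup_{[0,T]}\Theta_{2^kr}\to0$. We obtain $\Theta_r(t)\le\Theta_r(0)+Cr^{-1/2}$ for all $t$, which proves tightness.

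\subsubsection{Dimension at least two}
We work in either case of Lemma~\ref{lem:L2}, and fix $r\ge1$. Let $\varphi$ be a smooth probability density, supported in $B(0,3r)$ and positive on $B(0,2r)$. Put $\tilde\rho=\varphi*\rho_t$ and $J=\varphi*(b_t\rho_t)$. Then
\[
\partial_t\tilde\rho=\Delta\tilde\rho-\nabla\cdot J\,,\qquad|J|\le v_t\tilde\rho\quad(\text{with }\ell=3r)\,.
\]
Both $\tilde\rho$ and $J$ are smooth in $x$. By Lemma~\ref{lem:L2}, all their spatial derivatives are integrable on $[0,T]\times\RR^d$. For $u=\log(1+T\tilde\rho)$, integration by parts gives
\[
\frac{\mathrm d}{\mathrm dt}\int u=\int|\nabla u|^2-\int\frac{TJ}{1+T\tilde\rho}\cdot\nabla u\ge\frac12\int|\nabla u|^2-\frac12\int v_t^2\,.
\]
Since $0\le\int u\le T$, it follows that $\int_0^T\|\nabla u\|_2^2\rd t\le CT$.

Let $\bar u(s)$ be the mean of $u$ on the sphere of radius $s$, and let $T$ be large. Since $\int u\le T$ and $d\ge2$, some $s\in[\sqrt T,2\sqrt T]$ has $\bar u(s)\le C$. By the Cauchy--Schwarz inequality,
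\[
|\bar u(r)-\bar u(s)|^2\le C\|\nabla u\|_2^2\int_r^s\sigma^{1-d}\rd\sigma\le C\|\nabla u\|_2^2\log T\,.
\]
At a time when $\rho_t(B(0,r))\ge T^{-1/2}$, we have $\bar u(r)\ge\log(1+c\sqrt T)$, and hence $\|\nabla u\|_2^2\ge c\log T$. Such times in $[0,T]$ have measure at most $CT/\log T$. This proves the estimate in part 2. A steady state would therefore give zero mass to every ball, so none exists.

\subsubsection{Dimension at least three}
Let $\mathbf P_{s,x}$ and $\mathbf W_{s,x}$ be the laws of the diffusions with drifts $b$ and $0$, started from $x$ at time $s$. Letting the time interval grow in~\eqref{eq:girsanov}, we get
\[
K_s(x):=\KL(\mathbf W_{s,x}|\mathbf P_{s,x})=\frac14\int_0^\infty\EE|b_{s+t}(x+\sqrt2W_t)|^2\rd t\,.
\]
The expectation is along a Brownian path, so Lemma~\ref{lem:L2} can be used. Put $g(t)=\int|b_t|^2\rd x$. Since $\int_0^Tg\le CT$ and $d\ge3$, a dyadic sum gives
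\begin{equation}\label{eq:green}
\int_1^\infty t^{-d/2}g(t)\rd t<\infty\,.
\end{equation}
The heat kernel is at most $t^{-d/2}$, and $|b_t(y)|\le L|y|$ handles $t\le1$. So $K_0(x)<\infty$ for every $x$, and $\mathbf W\ll\mathbf P$.

For the converse, we find times $s_n\to\infty$ along which $K_{s_n}(X_{s_n})$ is tight. For $s\ge1$, let $\nu_s=\rho_{s-1}*\mathcal N(0,2I_d)$. By~\eqref{eq:girsanov} and the heat kernel bound,
\[
\KL(\rho_s|\nu_s)\le L^2\int_{s-1}^s\EE[a_t(X_t)|X_t|^2]\rd t\,,\qquad\int K_s\rd\nu_s\le\int_0^\infty\frac{g(s+t)}{(1+t)^{d/2}}\rd t\,.
\]
The averages of both right sides over $s\in[T,2T]$ are bounded uniformly in $T\ge1$. For the first, and for the part $t\le T$ of the second, this is Lemma~\ref{lem:L2}. For $t>T$, use $s+t\le3t$ and~\eqref{eq:green}.

Choose $s_n\to\infty$ along which both quantities are at most $C$. Then $\nu_{s_n}(K_{s_n}>\Lambda)\le C/\Lambda$. The entropy inequality $\rho(S)\log(1/\nu(S))\le\KL(\rho|\nu)+\log2$ yields, for $\Lambda>C$,
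\begin{equation}\label{eq:tight}
\PP\big(K_{s_n}(X_{s_n})>\Lambda\big)\le\frac{C+\log2}{\log(\Lambda/C)}\,.
\end{equation}

Let $\Omega_0$ be a set of paths with $\mathbf W(\Omega_0)=1$, and let $(\mathcal F_s)$ be the canonical filtration. On $\mathcal F_s$ the measures $\mathbf P$ and $\mathbf W$ are equivalent. So for $\mathbf P$-almost every past, the continuations that lie in $\Omega_0$ have full $\mathbf W_{s,X_s}$-measure. The Markov property and the data processing inequality give
\[
\mathbf P(\Omega_0|\mathcal F_s)\ge e^{-K_s(X_s)}\,.
\]
By L\'evy's zero-one law, the left side tends to $0$ almost surely outside $\Omega_0$. Hence $K_{s_n}(X_{s_n})\to\infty$ there, and~\eqref{eq:tight} forces $\mathbf P(\Omega_0)=1$. Thus $\mathbf P\ll\mathbf W$.

Finally, let $Z=\mathrm d\mathbf P/\mathrm d\mathbf W$ and $Z_s=\EE_{\mathbf W}(Z|\mathcal F_s)$, so that $Z_s\to Z$ in $L^1(\mathbf W)$. Under $Z_s\mathbf W$, the position at time $t>s$ has law $\rho_s*\mathcal N(0,2(t-s)I_d)$. For fixed $s$, its total variation distance to $\mathcal N(0,2tI_d)$ vanishes as $t\to\infty$. Letting $s\to\infty$ completes the proof.\qed

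\subsection{Proof of Theorem~\ref{thm:cost}}\label{sec:pf_cost}
\emph{Part 1.} Let $H(t)=\int\rho_t\log\rho_t$ and $\mathcal I(t)=\int|\nabla\rho_t|^2/\rho_t$. For $t>0$, $\rho_t$ has finite second moment. By~\eqref{eq:girsanov}, it also has finite relative entropy with respect to the bounded density $q^0*\mathcal N(0,2tI_d)$. So $H(t)$ is finite.

For a Fokker--Planck flow with $\iint|b|^2\rho<\infty$, started with finite entropy and second moment, $\mathcal I$ is integrable in time~\cite[Theorem 7.4.1]{BKRS}. The chain rule~\cite[Sections 10.1.2 and 10.4]{AGS} then shows that $H$ is locally absolutely continuous on $(0,\infty)$, with
\[
H'=-\mathcal I-\int a_t\nabla f\cdot\nabla\rho_t\quad\text{for a.e. }t\,.
\]
Fix a time with $\mathcal I<\infty$. Then $(1+|x|)|\nabla\rho|$ is integrable by the Cauchy--Schwarz inequality. If $k\ge0$ is smooth, radial, nonincreasing and compactly supported, integration by parts and symmetrization give
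\begin{align*}
-\int(k*\rho)\nabla f\cdot\nabla\rho={}&\int(k*\rho)\rho\,\Delta f\\
&+\frac12\iint\nabla k(x-y)\cdot(\nabla f(x)-\nabla f(y))\rho(x)\rho(y)\rd x\rd y\,.
\end{align*}
The last term is nonpositive by convexity. Letting $k\downarrow\one_{B(0,R)}$, we get $H'\le-\mathcal I+Ld\int a\rho$.

Let $\omega_d$ be the volume of the unit ball. We apply Young's convolution inequality, which needs $d\ge2$, and then the sharp Sobolev inequality $d\omega_d^{1/d}\|\rho\|_{d/(d-1)}\le\|\nabla\rho\|_1$:
\[
\int a\rho\le\|\one_{B(0,R)}\|_{d/2}\|\rho\|_{d/(d-1)}^2\le\frac{R^2}{d^2}\|\nabla\rho\|_1^2\le\frac{R^2}{d^2}\,\mathcal I\,.
\]
Thus $H'\le-(1-LR^2/d)\mathcal I$. The entropy power $\mathcal E=e^{-2H/d}/(2\pi e)$ satisfies Stam's inequality $\mathcal E\mathcal I\ge d$~\cite{Stam}. Therefore $\mathcal E'\ge2(1-LR^2/d)$. Gaussians maximize entropy at a given variance, so $\EE|X_t-\EE X_t|^2\ge d\,\mathcal E(t)\ge2(d-LR^2)t$.

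\emph{Part 2.} Let $\tau$ be the first time that $|X|\ge R/2$. For $s<\tau$, the ball $B(X_s,R)$ contains $B(0,R/2)$, so $a_s(X_s)\ge\PP(\tau>s)$. Let $U=e^{\mu|x|^2/8}$. Wherever $a_s\ge1/2$,
\[
\Delta U-a_s\nabla f\cdot\nabla U\le\frac\mu4\Big(d-\frac{\mu|x|^2}4\Big)U\le\mu e^d\,.
\]
The ratio of $p$ to the density of $\mathcal N(0,I_d/\mu)$ is nonincreasing along rays from $0$. Hence $\EE_pU\le(4/3)^{d/2}\le e^d$.

Let $t^*=\inf\{s:\PP(\tau\le s)>1/2\}$. For $t\le t^*$, It\^o's formula up to $t\wedge\tau$ gives
\[
\PP(\tau\le t)\le e^{-\mu R^2/32}\,\EE U(X_{t\wedge\tau})\le\epsilon_t\,.
\]
If $t^*<\infty$, right continuity gives $\epsilon_{t^*}\ge1/2$. So $\epsilon_t<1/2$ implies $t<t^*$, and the bound applies. On $\{\tau>t\}$, for almost every $s\le t$,
\[
\frac{\mathrm d}{\mathrm ds}|X_s-Y_s|\le-\mu|X_s-Y_s|+(1-a_s(X_s))|\nabla f(X_s)|\le-\mu|X_s-Y_s|+\epsilon_tLR\,.
\]
Hence $|X_t-Y_t|\le\kappa R\epsilon_t$ on this event.\qed

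\appendix
\section{Uniqueness for the limit equation}\label{sec:unique}
Let two solutions of~\eqref{eq:mv} have marginals $\rho_t$ and $\rho'_t$. These have positive densities for $t>0$, and bounded second moments on $[0,T]$. Let $\mathcal K(t)$ be the relative entropy of the two path laws on $[0,t]$, which is finite by~\eqref{eq:girsanov}. Put $\chi=(\sqrt{\rho_t}-\sqrt{\rho'_t})^2$, so that $\int\chi\le\mathcal K(t)$.

Fix $x$ with $f(x)\le M_f$. Write $B_1=B(x,R\wedge R_2)$, $B_2=B(x,R_2)$, $a=a(x,\rho_t)$ and $a'=a(x,\rho'_t)$. Then
\[
(a-a')\rho_t(B_2)=\int(\one_{B_1}-a'\one_{B_2})(\rho_t-\rho'_t)\,,
\]
and the same holds with the two solutions exchanged. With $\pi=\max\{\rho_t(B_2),\rho'_t(B_2)\}$, the Cauchy--Schwarz inequality gives
\[
|a-a'|^2\le\frac1{\pi^2}\Big(\int_{B_2}|\rho_t-\rho'_t|\Big)^2\le\frac4{\rho_t(B_2)}\int_{B_2}\chi\,.
\]
For EnLMC, $B_2=\RR^d$, so $\int|a-a'|^2|\nabla f|^2\rho_t\le C\mathcal K(t)$. For CEnLMC, $a=a'$ on $\{f>M_f\}$, and $|\nabla f|^2\le2LM_f$ elsewhere. By Fubini's theorem,
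\[
\int|a-a'|^2|\nabla f|^2\rho_t\le8LM_f\int\chi(y)\int_{B(y,R_2)}\frac{\rho_t(x)\rd x}{\rho_t(B(x,R_2))}\rd y\le C\mathcal K(t)\,.
\]
In the last step we covered $B(y,R_2)$ by a bounded number of sets of diameter $R_2$, each of which contributes at most $1$ to the inner integral. In both cases~\eqref{eq:girsanov} gives $\mathcal K(t)\le C\int_0^t\mathcal K(s)\rd s$, so $\mathcal K\equiv0$.\qed

\end{document}
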